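\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cs}{\mathcal{CS}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\jt}[2]{#1\,{:}_{#2}\,}
\newcommand{\cc}[1]{\mathsf{#1}}
\newcommand{\tow}{\mathrm{tow}}

\title{A Short Proof of the Complexity Jumps in Multiagent Justification Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Achilleos introduced a family of justification logics whose agents verify and convert each other's justifications. He showed that satisfiability is in $\Sigma_2^p$ when one strongly connected class of verifying agents accounts for all seriality requirements, and that certain logics of two or three agents are $\cc{PSPACE}$- or $\cc{EXP}$-complete. We give short, self-contained proofs of these bounds. The upper bounds assume, as his do, a schematic, polynomial-time constant specification that is axiomatically appropriate for the consistent agents. The main step is an application of Zorn's lemma to the canonical frame. It takes the place of the tableaux and needs no prior finite model property.

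The $\cc{NEXP}$ upper bound that has been stated for the whole family is false: we exhibit a member whose satisfiability problem is not elementary.
\end{abstract}

\section{Introduction}

In Justification Logic a belief comes with its reason: the formula $\jt{t}{i}\phi$ says that agent $i$ accepts $t$ as a justification of $\phi$ (see \cite{Art08} for a survey). Making reasons explicit tends to lower complexity. Kuznets \cite{Kuz00} placed satisfiability for the Logic of Proofs in $\Sigma_2^p$, although its modal counterpart $\cc{S4}$ is $\cc{PSPACE}$-complete.

Yavorskaya \cite{Yav08} studied two agents whose justifications interact. Achilleos extended her systems, first for two agents \cite{AchTwo} and then, in \cite{AchJumps}, for any number (see also \cite{AchThesis}). The complexity results of \cite{AchJumps} are a $\Sigma_2^p$ upper bound for a general class of these logics, and jumps to $\cc{PSPACE}$- and $\cc{EXP}$-completeness outside that class. The upper bounds are for constant specifications that are schematic, in $\cc{P}$, and axiomatically appropriate for the consistent agents. We prove these results, under the same assumptions, as Theorems \ref{thm:sigma} and \ref{thm:jumps}.

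The original route to the $\Sigma_2^p$ bound starts from an exponential model property. It finds \emph{clusters} of worlds in a finite model by iterating specially constructed paths, and uses them to justify a second, improved tableau, which is controlled by a rewriting relation on strings of agents. Clusters, which go back to the treatment of $\cc{JD4}$ in \cite{AchJD4}, are the idea we keep. What is new is the way we find and use them. In the canonical frame, a maximal set of worlds with a common successor contains a cluster, and the cluster together with the initial world is already the model we need. No tableau is involved, and we make no claim about the tableau rules themselves. Maximality arguments in canonical frames are familiar from Fine's work on transitive logics \cite{Fine85}. Our other tools are standard and are credited where they appear.

One further claim of \cite{AchJumps}, repeated in \cite{AchNEXP}, cannot be recovered. It says that every logic of the family has models of at most $2^{|\phi|}$ worlds and hence, under the assumptions above, satisfiability in $\cc{NEXP}$. Theorem \ref{thm:tower} refutes both statements. So avoiding the exponential model property also closes a gap in the original argument.

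Section \ref{sec:logic} fixes the logics and their $*$-calculus. Section \ref{sec:clusters} proves the $\Sigma_2^p$ bound and Section \ref{sec:jumps} the jumps. Section \ref{sec:tower} contains the counterexample, on which nothing else depends.

\section{The Logics and Their Models}\label{sec:logic}

The definitions in this section are those of \cite{AchJumps}, in slightly lighter notation.

\subsection{Syntax}

Terms are built from constants and variables by $\cdot$, $+$ and $!$. Formulas are built from sentence letters and $\bot$ by $\to$ and by forming \emph{assertions} $\jt{t}{i}\phi$, where $t$ is a term and $i\in[n]=\{1,\dots,n\}$ is an agent. Fix $D,F\subseteq[n]$ and $V,C\subseteq[n]^2$. The axioms are finitely many schemes for classical propositional logic and the following.
\begin{description}
\item[Application:] $\jt{s}{i}(\phi\to\psi)\to(\jt{t}{i}\phi\to\jt{[s\cdot t]}{i}\psi)$.
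\item[Concatenation:] $\jt{s}{i}\phi\to\jt{[s+t]}{i}\phi$ and $\jt{t}{i}\phi\to\jt{[s+t]}{i}\phi$.
\item[Factivity:] $\jt{t}{i}\phi\to\phi$, for $i\in F$.
\item[Consistency:] $\jt{t}{i}\bot\to\bot$, for $i\in D$.
\item[Verification:] $\jt{t}{i}\phi\to\jt{!t}{j}\jt{t}{i}\phi$, for $iVj$.
\item[Conversion:] $\jt{t}{i}\phi\to\jt{t}{j}\phi$, for $iCj$.
\end{description}
A \emph{constant specification} $\cs$ is a set of assertions $\jt{c}{i}A$ with $c$ a constant and $A$ an axiom. Let $cl(\cs)$ be its closure under passing from $\jt{t}{i}\phi$ to $\jt{!t}{j}\jt{t}{i}\phi$, for all agents $j$. The logic $(J^n_{D,F,V,C})_\cs$ is generated by modus ponens from the axioms and $cl(\cs)$.

We call $\cs$ \emph{standard} if it is decidable in polynomial time and is
\begin{itemize}
\item \emph{schematic}: for all $c$ and $i$, the set $\{A\mid\jt{c}{i}A\in\cs\}$ is a union of axiom schemes; and
\item \emph{axiomatically appropriate with respect to $D$}: for each $i\in D$ and each axiom $A$, some $\jt{c}{i}A$ is in $\cs$.
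\end{itemize}
Until the end of Section \ref{sec:jumps}, $\cs$ is standard.

\subsection{Semantics}

A \emph{frame} is a nonempty set $W$ of worlds with binary relations $R_i$, $i\in[n]$, such that $R_i$ is reflexive for $i\in F$ and serial for $i\in D$, and
\[
iCj\ \Longrightarrow\ R_j\subseteq R_i,\qquad\qquad iVj\ \Longrightarrow\ R_jR_i\subseteq R_i .
\]
The last inclusion means that $uR_jvR_iw$ implies $uR_iw$.

The \emph{$*$-calculus} of a frame derives pairs $(w,\alpha)$ of a world and an assertion. Its axioms are the pairs with $\alpha\in cl(\cs)$, and its rules are:
\begin{description}
\item[App:] from $(w,\jt{s}{i}(\phi\to\psi))$ and $(w,\jt{t}{i}\phi)$ infer $(w,\jt{[s\cdot t]}{i}\psi)$;
\item[Sum:] from $(w,\jt{s}{i}\phi)$, or from $(w,\jt{t}{i}\phi)$, infer $(w,\jt{[s+t]}{i}\phi)$;
\item[Ver:] from $(w,\jt{t}{i}\phi)$ infer $(w,\jt{!t}{j}\jt{t}{i}\phi)$, if $iVj$;
\item[Con:] from $(w,\jt{t}{i}\phi)$ infer $(w,\jt{t}{j}\phi)$, if $iCj$;
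\item[Dis:] from $(w,\jt{t}{i}\phi)$ infer $(v,\jt{t}{i}\phi)$, if $iVj$ and $wR_jv$ for some $j$.
\end{description}
An \emph{evidence set} is a set $E$ of pairs that contains the axioms and is closed under the rules. This is the same thing as an admissible evidence function of \cite{AchJumps}. A \emph{model} is a frame with an evidence set and a valuation of the sentence letters at each world. Truth is classical for $\bot$ and $\to$, and
\[
w\models\jt{t}{i}\phi\quad\text{iff}\quad (w,\jt{t}{i}\phi)\in E\ \text{ and }\ v\models\phi\text{ whenever }wR_iv .
\]
A formula is \emph{satisfiable} if it is true at some world of some model.

Each axiom is true everywhere, by the rule and the frame condition that correspond to it; Verification uses Ver, Dis and $R_jR_i\subseteq R_i$. By induction the members of $cl(\cs)$ are also true everywhere. Hence satisfiable formulas are consistent.

\subsection{The $*$-calculus}

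The next lemma is Proposition 2 of \cite{AchJumps}. The calculus and the use of unification originate in \cite{Mkr97,Kuz00,Kru06}. We include a proof for completeness.

\begin{lemma}\label{lem:np}
Given a finite set $W$ with arbitrary relations $R_i$, a finite set $T$ of pairs, and a pair $(w,\jt{t}{i}\phi)$, deciding whether this pair is derivable from $T$ is in $\cc{NP}$.
\end{lemma}

\begin{proof}
Read from the root, App, Sum and Ver pass to immediate subterms, while Con and Dis change only the agent or the world. In a smallest derivation tree, each occurrence of a subterm of $t$ therefore accounts for at most $n|W|$ nodes.

Guess a tree with at most $n|W||t|$ nodes, and the world, agent, term and rule at each node, and check the side conditions. At each leaf guess either a matching member of $T$ or the shape of a member of $cl(\cs)$. Such a shape is an axiom scheme, with fresh metavariables, under a string of prefixes that ends in some $\jt{c}{j}$, and $c$ must justify the scheme for $j$. As $\cs$ is schematic, one query tests this: use the instance that has distinct letters and variables in place of the metavariables.

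Only the formulas remain to be found. Give each node $\nu$ an unknown formula $X_\nu$. The rules impose equations of the forms $X_\lambda=(X_\mu\to X_\nu)$, $X_\nu=\jt{s}{j}X_\mu$ and $X_\nu=X_\mu$. Each leaf is equated with its guessed formula or shape, and the root with $\phi$. The tree can be completed to a derivation exactly when these equations have a unifier, which is decidable in polynomial time \cite{PW78}.
\qed\end{proof}

\section{Certificates and Clusters}\label{sec:clusters}

\subsection{Certificates}

Fix a formula $\phi$. A \emph{type} $\tau$ assigns truth values, respecting $\bot$ and $\to$, to the members of some subformula-closed set of subformulas of $\phi$. We write $\tau^+$ and $\tau^-$ for the formulas it makes true and false. A \emph{certificate} for $\phi$ is a frame with a type $\tau_w$ at each world, such that:
\begin{description}
\item[(C1)] $\phi\in\tau_w^+$ for some $w$;
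\item[(C2)] if $\jt{t}{i}\psi\in\tau_w^+$ and $wR_iv$, then $\psi\in\tau_v^+$;
\item[(C3)] no pair $(v,\beta)$ with $\beta\in\tau_v^-$ is derivable from the pairs $(w,\alpha)$ with $\alpha\in\tau_w^+$.
\end{description}

\begin{lemma}\label{lem:cert}
If $\phi$ has a certificate, then it is satisfiable on the same frame.
\end{lemma}

\begin{proof}
Let $E$ consist of the pairs derivable in (C3), and make a letter true at $w$ when it is in $\tau_w^+$. By induction on formulas, the members of $\tau_w^+$ are true at $w$ and those of $\tau_w^-$ are false. Indeed, an assertion in $\tau_w^+$ has evidence, and its body holds at the successors by (C2). An assertion in $\tau_w^-$ has no evidence, by (C3).
\qed\end{proof}

Certificates come from Fitting's canonical frame \cite{Fit05}. Let $\Omega$ be the set of maximal consistent sets of formulas. For $u,v\in\Omega$ put
\[
u^{\#i}=\{\psi\mid\jt{t}{i}\psi\in u\text{ for some }t\},\qquad uR_iv\ \text{ iff }\ u^{\#i}\subseteq v .
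\]
The \emph{type of $u$} makes a subformula of $\phi$ true exactly when it belongs to $u$.

\begin{lemma}\label{lem:canon}
$\Omega$ is a frame, and $\{(u,\alpha)\mid\alpha\in u\}$ is an evidence set on it. Consequently, if $\phi\in u\in W\subseteq\Omega$ and $R_i$ is serial on $W$ for all $i\in D$, then $W$, with the types of its members, is a certificate for $\phi$.
\end{lemma}

\begin{proof}
Factivity gives reflexivity for $i\in F$, and Conversion gives $R_j\subseteq R_i$ for $iCj$. Let $iVj$ and $uR_jv$. If $\jt{t}{i}\psi\in u$, then $\jt{!t}{j}\jt{t}{i}\psi\in u$, so $\jt{t}{i}\psi\in v$. This gives both Dis and $R_jR_i\subseteq R_i$. The other rules restate axioms.

For $i\in D$, the set $u^{\#i}$ contains all axioms, by appropriateness, and all of $cl(\cs)$, by the definition of $cl(\cs)$. It is closed under modus ponens by Application, and it omits $\bot$ by Consistency. So it is consistent and extends to an $R_i$-successor of $u$.

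Finally, the frame conditions other than seriality pass to subsets. Conditions (C1) and (C2) are immediate, and (C3) holds because only pairs $(v,\beta)$ with $\beta\in v$ can be derived.
\qed\end{proof}

\subsection{Classes of Interacting Agents}

Following \cite{AchJumps}, and writing ${}^*$ for reflexive transitive closure, let
\begin{gather*}
S=\{i\mid iC^*j\text{ for some }j\in D\cup F\},\qquad R=\{i\mid iC^*j\text{ for some }j\in F\},\\
C_F=C\cup\{(i,j)\in V\mid i\in R,\ j\in S\}.
\end{gather*}
In every frame $R_i$ is serial for $i\in S$ and reflexive for $i\in R$. Moreover $iC_F^*j$ implies $R_j\subseteq R_i$, because $R_j\subseteq R_jR_i\subseteq R_i$ when $iVj$ and $i\in R$.

A \emph{$V$-class} is a strongly connected component of the graph with vertices $S$ and edges from $V\cup C$ that contains a $V$-edge, possibly a loop.

\begin{lemma}\label{lem:cluster}
Let $L$ be a $V$-class and $u\in\Omega$. There are $a_j\in\Omega$, for $j\in L$, such that $wR_ja_j$ for all $j\in L$ and all $w\in\{u\}\cup\{a_i\mid i\in L\}$.
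\end{lemma}

\begin{proof}
For $X\subseteq\Omega$, write $XR_ja$ if $xR_ja$ for all $x\in X$. We first show that
\[
\text{if $i,j\in L$ and $XR_ja$, then $(X\cup\{a\})R_ib$ for some $b$.}\tag{$\dagger$}
\]
Suppose $YR_lb$. If $kCl$, then $YR_kb$. If $kVl$ and $k\in L$, then $b$ has an $R_k$-successor $b'$, and $(Y\cup\{b\})R_kb'$. Now take a walk in $L$ from $i$ to $j$ that uses a $V$-edge, and apply these two steps backwards along it, starting from $XR_ja$. The set never shrinks, and the first $V$-edge we meet adds $a$ to it. This proves ($\dagger$).

Fix $k\in L$, and consider the sets $X\ni u$ that have a common $R_k$-successor, that is, for which $\bigcup_{x\in X}x^{\#k}$ is consistent. This family contains $\{u\}$. It is closed under unions of chains, because proofs are finite. By Zorn's lemma it has a maximal member $X$.

By ($\dagger$), for each $j\in L$ there is an $a_j$ with $XR_ja_j$. By ($\dagger$) again, $X\cup\{a_j\}$ has a common $R_k$-successor. So $a_j\in X$ by maximality, and the lemma follows.
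\qed\end{proof}

The complexity bound in the following theorem is the corollary that concludes Section 3.3 of \cite{AchJumps}.

\begin{theorem}\label{thm:sigma}
Let $\cs$ be standard. Suppose there is a $V$-class $L$ such that every $i\in S\setminus R$ satisfies $iC_F^*j$ for some $j\in L$. Then every satisfiable formula of $(J^n_{D,F,V,C})_\cs$ has a model of at most $|L|+1$ worlds, and satisfiability is in $\Sigma_2^p$.
\end{theorem}

\begin{proof}
A satisfiable $\phi$ is consistent, so it belongs to some $u\in\Omega$. Let $W=\{u\}\cup\{a_j\mid j\in L\}$, as in Lemma \ref{lem:cluster}. For $i\in D$, either $i\in R$ and $R_i$ is reflexive, or $R_j\subseteq R_i$ for some $j\in L$ and $WR_ia_j$. In both cases $R_i$ is serial on $W$, so $W$ is a certificate by Lemma \ref{lem:canon}.

By Lemma \ref{lem:cert}, then, $\phi$ is satisfiable if and only if it has a certificate with at most $|L|+1$ worlds. Guess one. Condition (C3) is in $\cc{coNP}$ by Lemma \ref{lem:np}, and everything else can be checked in polynomial time.
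\qed\end{proof}

\section{The Jumps to $\cc{PSPACE}$ and $\cc{EXP}$}\label{sec:jumps}

We consider three logics, all with $F=\emptyset$ and $C=\{(3,i)\mid i\in D\}$:
\[
\begin{array}{c|c|c|c}
 &\ \text{agents}\ & D & V\\ \hline
\J_0\ & 1,3 & \{1\} &\ \{(3,3)\}\\
\J_1\ & 1,2,3 &\ \{1,2\}\ & \emptyset\\
\J_2\ & 1,2,3 & \{1,2\} &\ \{(3,3)\}
\end{array}
\]
The logics $\J_1$ and $\J_2$ are those of \cite[Section 4]{AchJumps}. The logic $\J_0$ witnesses the jump for two agents, which was first found in \cite{AchTwo}.

Each of the three has a \emph{tree frame}. Its worlds are the finite strings over $D$, and $R_i$ takes $\sigma$ to $\sigma i$ for $i\in D$. The relation $R_3$ is ``child'' for $\J_1$ and ``proper descendant'' for $\J_0$ and $\J_2$.

Call a type $\tau$ \emph{closed} if no assertion in $\tau^-$ is derivable from those in $\tau^+$ at a single world, without Dis. This is a $\cc{coNP}$ property, by Lemma \ref{lem:np} with empty relations. For $i\in D$, write $\tau\to_i\rho$ if
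\begin{itemize}
\item $\psi\in\rho^+$ whenever some $\jt{t}{i}\psi$ or $\jt{t}{3}\psi$ is in $\tau^+$; and
\item in the case $(3,3)\in V$, every assertion of agent 3 in $\tau^+$ is in $\rho^+$.
\end{itemize}

\begin{lemma}\label{lem:tree}
In each of the three logics, $\phi$ is satisfiable if and only if the tree can be labelled by closed types so that $\phi\in\tau_\varepsilon^+$ and always $\tau_\sigma\to_i\tau_{\sigma i}$.
\end{lemma}

\begin{proof}
If $\phi$ is satisfiable, choose $u_\sigma\in\Omega$ with $\phi\in u_\varepsilon$ and $u_\sigma R_iu_{\sigma i}$. Their types form such a labelling, by Lemma \ref{lem:canon}.

Conversely, a labelling satisfies (C1) and (C2) on the tree frame. For (C3), it suffices that the pairs derivable without Dis are already closed under Dis. That rule is either absent or applies only to assertions of agent 3. These are derived only from $cl(\cs)$ and from premises of agent 3, and such premises persist to all descendants. Now apply Lemma \ref{lem:cert}.
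\qed\end{proof}

For the lower bounds we use an observation from \cite{AchJumps}. Fix a variable $x$ and write $\Box_i\psi$ for $\jt{x}{i}\psi$. In any model, $\Box_i\psi$ makes $\psi$ true at all $R_i$-successors. The converse holds under \emph{total evidence}, that is, when $E$ contains all pairs. The reduction below is the usual one of Fischer and Ladner \cite{FL79}, which was adapted to formulas without diamonds in \cite{AchDiamond}.

\begin{theorem}\label{thm:jumps}
For standard constant specifications, satisfiability is $\cc{PSPACE}$-complete for $\J_0$ and $\J_1$, and $\cc{EXP}$-complete for $\J_2$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} We search for the labelling of Lemma \ref{lem:tree}. There are at most $3^{|\phi|}$ types.

For $\J_2$, list the closed types and, as in \cite{Pra79}, keep deleting those that have no $\to_1$-successor or no $\to_2$-successor left. Accept if a type that makes $\phi$ true survives. This takes exponential time.

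For $\J_0$ the tree is a path. Guess its first $3^{|\phi|}+1$ types one at a time, in polynomial space. Some type repeats, so the labelling can be continued forever.

For $\J_1$, let $d$ be the nesting depth of assertions in $\phi$. A labelling of levels $0,\dots,d$ yields one of the whole tree: restrict the types on level $k$ to formulas of depth at most $d-k$, and use the empty type below level $d$. A depth-first search of these levels needs polynomial space.

\emph{Lower bounds.} Alternating polynomial time is $\cc{PSPACE}$, and alternating polynomial space is $\cc{EXP}$ \cite{CKS81}. Take a polynomial-space machine that halts on all branches. It is deterministic for $\J_0$, alternating for $\J_2$, and alternating with a polynomial time bound $T$ for $\J_1$. Each configuration has one successor for each $i\in D$, and a halting configuration is its own successor.

Given an input, code the configurations by assignments to letters $p_1,\dots,p_m$, with a letter for each state, each head position, and each symbol in each cell. There are propositional formulas of polynomial size, $\mathit{Init}$, $\mathit{Rej}$, $\mathit{All}$ and $N_{ik}$, that describe the initial configuration, the rejecting halting ones, the universal ones, and the value of $p_k$ in the $i$-th successor. With a new letter $q$, let
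\begin{align*}
\theta={}&\bigwedge_{i\in D,\ k\le m}\big((N_{ik}\to\Box_ip_k)\wedge(\neg N_{ik}\to\Box_i\neg p_k)\big)\\
&\wedge\Big(q\to\neg\mathit{Rej}\wedge\bigvee_{i\in D}\Box_iq\Big)\wedge\Big(q\wedge\mathit{All}\to\bigwedge_{i\in D}\Box_iq\Big).
\end{align*}
Let $\phi$ be $\mathit{Init}\wedge q\wedge\theta\wedge\Box_3\theta$ for $\J_0$ and $\J_2$, and $\mathit{Init}\wedge q\wedge\bigwedge_{k=0}^{T}\Box_3^k\theta$ for $\J_1$.

Suppose the machine accepts. Take the tree frame with total evidence, let $\sigma$ code the configuration reached by the choices $\sigma$, and make $q$ true where that configuration leads to acceptance. Then $\phi$ holds at the root.

Conversely, let $w_\varepsilon\models\phi$ in any model, and use seriality to choose worlds with $w_\sigma R_iw_{\sigma i}$. Then $\theta$ holds at every $w_\sigma$ (with $|\sigma|\le T$ in the case of $\J_1$), so $w_\sigma$ codes the configuration reached by $\sigma$. By induction backwards from the halting configurations, $w_\sigma\models q$ implies that this configuration leads to acceptance. So the machine accepts.
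\qed\end{proof}

\section{A Jump Beyond Elementary Time}\label{sec:tower}

We now show that the $\cc{NEXP}$ bound of \cite[Corollary 1]{AchJumps} fails. The conditions $R_jR_i\subseteq R_i$ correspond to the insertion rules $i\to ji$ of leftist grammars, whose expressive power is studied in \cite{JL07}. We will see that three agents who verify each other in a cycle can keep a counter.

\subsection{Weak Counter Machines}

Let $K=\{b,y,z,e_1,e_2\}$ be a set of five counters, all initially zero. The instruction $\kappa^+$ increments the counter $\kappa$. The instruction $\kappa^-$ decrements it if it is positive and otherwise does nothing. The test $\kappa^0$ can be executed only when $\kappa$ is zero. A \emph{weak machine} is a nondeterministic finite automaton over these instructions. It \emph{accepts} if some path from its initial state to a final state can be executed.

The next lemma uses the budget technique of Urquhart \cite{Urq99} and Schnoebelen \cite{Sch10}.

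\begin{lemma}\label{lem:weak}
Acceptance for weak machines is not decidable in elementary time.
\end{lemma}

\begin{proof}
Let $\tow(0)=0$ and $\tow(k+1)=2^{\tow(k)}$. Given a two-counter Minsky machine $M$ and $k$ in unary, ask whether $M$ halts from $(0,0)$ with the sum of its counters never exceeding $\tow(k)$. Two counters simulate a Turing machine with elementary overhead \cite{Min67}. So every elementary language reduces to this question in polynomial time, and by the time hierarchy theorem the question is not elementary. We reduce it to acceptance.

Using regular expressions, put $[\kappa\to\lambda]=(\kappa^-\lambda^+)^*\kappa^0$ and
\begin{align*}
\mathit{Dbl}&=(y^-z^+z^+)^*\,y^0\,[z\to y], & \mathit{Exp}&=y^+\,(b^-\mathit{Dbl})^*\,b^0\,[y\to b],\\
\mathit{Hlf}&=(y^-y^-z^+)^*\,y^0\,[z\to y], & \mathit{Log}&=[b\to y]\,(b^+\mathit{Hlf})^*\,y^-y^0 .
\end{align*}
The tests force each loop to run at least long enough. Write primes for final values. From $z=0$, both $\mathit{Dbl}$ and $\mathit{Hlf}$ end with $z=0$, and they give $y'\ge2y$ and $y'\ge y/2$ respectively. Hence from $y=z=0$, both $\mathit{Exp}$ and $\mathit{Log}$ end with $y=z=0$, and they give $b'\ge2^b$ and $2^{b'}\ge b$ respectively. Equality can be attained, in the case of $\mathit{Log}$ when $b$ is a power of two.

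Let $M$ use the counters $e_1,e_2$. Form $M'$ by writing an increment of $e$ as $e^+b^-$, the zero branch of a test as $e^0$, and its decrementing branch as $e^-b^+$. Each of these preserves $b+e_1+e_2$, unless it decrements a zero, in which case the sum grows. Consider the weak machine
\[
\mathit{Exp}^k\ M'\ [e_1\to b]\,[e_2\to b]\ \mathit{Log}^k\ b^0 .
\]
In an accepting execution the sum is at least $\tow(k)$ when $M'$ starts and at most $\tow(k)$ when it ends. So the sum equals $\tow(k)$ throughout, $M'$ never decrements a zero, and $M$ halts within the bound. Conversely, if $M$ halts within the bound, then running every part exactly gives an accepting execution.
\qed\end{proof}

\subsection{The Logic}

The agents of $\J_3$ are the vectors $g\in\mathbb{Z}_3^K$, the pairs $(\kappa,r)\in K\times\mathbb{Z}_3$, and one more agent $\infty$, so there are 259 in all. The vectors form $D$, and $F=\emptyset$. The interactions are
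\[
\infty\,C\,g,\qquad(\kappa,g_\kappa)\,C\,g,\qquad\infty\,V\,\infty,\qquad(\kappa,r)\,V\,(\kappa,r),\qquad(\kappa,r)\,V\,(\kappa,r+1),
\]
for all $g$, $\kappa$ and $r$.

\begin{theorem}\label{thm:tower}
For every constant specification, satisfiability for $\J_3$ is not decidable in elementary time. Moreover, no elementary function of $|\phi|$ bounds the size of a smallest model of every satisfiable $\phi$.
\end{theorem}

This includes the standard specification in which every constant justifies every axiom for every agent.

\begin{proof}
Let $N$ be a weak machine with initial state $s_0$, and let $\delta_\kappa$ be the unit vector of $\kappa$. We use letters $Z_\kappa$ and $P_{s,g}$, where $s$ is a state. Let $\theta$ be the conjunction, over all $g$, of
\[
\begin{array}{ll}
P_{s,g}\to\Box_{g\pm\delta_\kappa}P_{s',\,g\pm\delta_\kappa}\quad & \text{for each transition }(s,\kappa^\pm,s'),\\[2pt]
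P_{s,g}\wedge Z_\kappa\to P_{s',g} & \text{for each transition }(s,\kappa^0,s'),\\[2pt]
\neg P_{s,g} & \text{for each final state }s .
\end{array}
\]
We show that $N$ accepts if and only if the following formula is unsatisfiable:
\[
\phi_N=\Box_0P_{s_0,0}\ \wedge\ \bigwedge_{\kappa,r}\Box_{\kappa,r}Z_\kappa\ \wedge\ \Box_\infty\theta .
\]

For a sequence of \emph{steps} $d_1,d_2,\dots\in\{-1,0,1\}^K$, let $h(m)=d_1+\dots+d_m$. In subscripts we read $h$ modulo 3. Say that $m$ is \emph{$\kappa$-low after $l$} if $l<m$ and $h_\kappa(m)\le h_\kappa(p)$ whenever $l<p\le m$.

The steps of an execution are $d_1=0$, followed by $\pm\delta_\kappa$ for each instruction $\kappa^\pm$. By induction, the value of $\kappa$ after step $m$ is $h_\kappa(m)-\min_{1\le p\le m}h_\kappa(p)$. So $\kappa$ is zero exactly when $m$ is $\kappa$-low after $0$.

\emph{Suppose $N$ accepts} and $w_0\models\phi_N$. Take the steps of an accepting execution, and use seriality to choose worlds with $w_{m-1}R_{h(m)}w_m$. We claim that
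\[
\text{if $m$ is $\kappa$-low after $l$, then $w_l\,R_{\kappa,h_\kappa(m)}\,w_m$.}
\]
For $m=l+1$ this is the frame condition for $C$. Otherwise choose $p$ strictly between $l$ and $m$ with $h_\kappa(p)$ least. Then $p$ is $\kappa$-low after $l$, $m$ is $\kappa$-low after $p$, and
\[
h_\kappa(m)\le h_\kappa(p)\le h_\kappa(m-1)\le h_\kappa(m)+1 .
\]
The claim follows by induction on $m-l$ and the frame condition for $V$.

Thus $Z_\kappa$ holds at $w_m$ whenever $\kappa$ is zero after step $m$. Also $\theta$ holds at $w_m$ for all $m\ge1$. By induction along the execution, $P_{s,h(m)}$ holds at $w_m$ whenever the machine is in state $s$ having made $m$ steps. At the final state this contradicts $\theta$.

\emph{Suppose $N$ does not accept.} Take as worlds all finite sequences of steps. A sequence of length $m$ is accessible from its prefix of length $l$
\begin{itemize}
\item by $R_\infty$, if $l<m$;
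\item by $R_g$, if $l=m-1$ and $h(m)\equiv g\pmod 3$;
\item by $R_{\kappa,r}$, if $m$ is $\kappa$-low after $l$ and $h_\kappa(m)\equiv r\pmod 3$.
\end{itemize}
Each world has exactly one $R_g$-successor, the conditions for $C$ hold, and $R_\infty$ is transitive. For the remaining conditions, let $p$ be $\kappa$-low after $l$ with $h_\kappa(p)\equiv r$ or $r+1$, and let $m$ be $\kappa$-low after $p$ with $h_\kappa(m)\equiv r$. Then $h_\kappa(p)\ge h_\kappa(p+1)-1\ge h_\kappa(m)-1$. The residues exclude $h_\kappa(p)=h_\kappa(m)-1$, so $h_\kappa(p)\ge h_\kappa(m)$ and $m$ is $\kappa$-low after $l$. So this is a frame.

Give it total evidence. At a sequence of length $m$, make $Z_\kappa$ true if $m$ is $\kappa$-low after $0$. Make $P_{s,g}$ true if $h(m)\equiv g$ and the sequence lists the steps of an execution from $s_0$ to $s$. The implications in $\theta$ hold because executions can be extended as they describe, and no final state is reached. So $\phi_N$ holds at the empty sequence.

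Lemma \ref{lem:weak} now gives the first statement. For the second, assertions occur only positively in $\phi_N$, so a model of $\phi_N$ remains one when its evidence is made total. An elementary bound on the size of models would therefore let us decide acceptance in elementary time, by trying all frames and valuations up to that size.
\qed\end{proof}

\end{document}
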